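\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dU}{\dot{\mathcal{U}}}

\title{A Short Convergence Proof for the Adaptive Three-Stage Algorithm
for Adjustable Min-Max-Regret Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the convergence theorem of
Schneider, Krieg, Nowak and K\"ufer for their three-stage algorithm for
adjustable min-max-regret problems. A count of the faces of the uncertainty
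set shows that only finitely many iterates are infeasible. One chain of
inequalities then yields both the optimality of all accumulation points and
finite termination for every positive tolerance. The chain compares two
decisions in the same scenario, so that the perfect-information cost cancels.
Neither parametric optimization nor a covering argument is needed, convexity
is not used, and ties in the subproblems may be broken arbitrarily.
\end{abstract}

\section{Introduction}

Robust optimization seeks decisions that perform well in every scenario of a
given uncertainty set. Two established concepts soften its worst-case point
of view. Adjustable robustness lets the decision react to the scenario, for
instance through an affine rule \cite{BenTal}. Min-max-regret robustness
measures a decision against the best cost attainable when the scenario is
known \cite{Kouvelis}.

Problems with infinitely many scenarios are often solved by enlarging a finite
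set of scenarios step by step. This technique is related to the cutting-plane
method of Kelley \cite{Kelley}. It was developed for semi-infinite programs by
Blankenship and Falk \cite{Blankenship} and for min-max problems by Shimizu
and Aiyoshi \cite{Shimizu}. Mutapcic and Boyd \cite{Mutapcic} analyze it for
robust convex problems with arbitrary dependence on the uncertain parameter.

Schneider, Krieg, Nowak and K\"ufer \cite{SKNK} combine affine decision rules
with the regret objective and solve the resulting bilevel problem by a
three-stage algorithm of this type; see also the thesis \cite{Thesis}. Their
main result \cite[Theorem~3.7]{SKNK} states that the iterates have an
accumulation point and that every accumulation point is a global solution.
Its proof compares the regret of \emph{one decision in two nearby scenarios}.
It therefore needs the continuity of the lower level value function, which is
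taken from parametric optimization \cite{Bank}, together with a covering
argument and estimates of moduli of continuity.

In the present paper, \emph{two nearby decisions are compared in one
scenario}. The lower level value then drops out, and these three ingredients
become unnecessary. The device of testing the scenario of one iterate on a
later iterate is classical \cite{Kelley,Blankenship}. A form close to the one
used here appears in Harwood et al.\ \cite[proof of Lemma~2]{Harwood}, and
\cite{SKNK} applies it to the constraints. That regularity in the decision
variable alone can suffice is known from \cite{Mutapcic}. The face count below
is a small refinement of the vertex count in \cite[Lemma~3.4]{SKNK}. The
contribution of this work is the reduction of the whole theorem to these two
steps.

Section~\ref{sec:problem} describes the problem. Section~\ref{sec:algorithm}
recalls the algorithm, and the complete proof is in
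Section~\ref{sec:convergence}. Section~\ref{sec:results} examines the
assumptions in two examples. The proofs are compared in
Section~\ref{sec:discussion}, and Section~\ref{sec:conclusion} concludes.

\section{Problem description}\label{sec:problem}

The setting is that of \cite{SKNK}, except that convexity is not assumed. Let
$X\subset\R^{n_x}$ be compact, let $f\colon X\to\R$ be continuous, and let
\[
  \U=\prod_{i=1}^{n_u}\,[u_i^{\min},u_i^{\max}]
\]
be a nonempty interval-shaped uncertainty set. For a matrix
$A\in\R^{m\times n_x}$ and an affine map $b\colon\U\to\R^m$, the decisions
that are feasible in scenario $u$ form the set
\[
  F(u):=\{x\in X \mid Ax\le b(u)\}.
\]
It is assumed that $F(u)\neq\emptyset$ for every $u\in\U$.

\subsection{The affine decision rule}

A decision rule $\pi=(\pi^0,\Pi)$ prescribes the decision $x=\pi^0+\Pi u$. The
admissible rules form a compact set
$X^\pi\subset\R^{n_x}\times\R^{n_x\times n_u}$, and, as in \cite{SKNK}, the
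decisions they prescribe lie in $X$. The cost and the constraint values of a
rule are
\[
  f^\pi(\pi,u):=f(\pi^0+\Pi u),\qquad
  g(\pi,u):=A(\pi^0+\Pi u)-b(u)\in\R^m .
\]
Both functions are continuous on the compact set $X^\pi\times\U$, and $g$ is
affine in $u$. The feasible rules form the closed set
\[
  F^*:=\{\pi\in X^\pi \mid g(\pi,u)\le0\ \text{ for all } u\in\U\}.
\]

\subsection{The regret objective}

The perfect-information cost, the regret and the maximal regret are
\[
  \phi(u):=\min_{x\in F(u)}f(x),\qquad
  r(\pi,u):=f^\pi(\pi,u)-\phi(u),\qquad
  R(\pi):=\sup_{u\in\U}r(\pi,u).
\]
All three are bounded, because $f$ is. The adjustable min-max-regret problem
reads
\begin{equation}\label{eq:P}
  \min_{\pi\in F^*}R(\pi), \tag{$P$}
\end{equation}
and its value is denoted by $r^*:=\inf_{\pi\in F^*}R(\pi)$.

\section{Algorithm}\label{sec:algorithm}

Iteration $k$ of the algorithm of \cite{SKNK} works with a nonempty finite set
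$\dU^k\subseteq\U$. The first stage computes a solution $\pi^k$ and the
optimal value $r^k$ of
\begin{equation}\label{eq:stage1}
  \min_{\pi\in X^\pi}\ \max_{u\in\dU^k}r(\pi,u)
  \quad\text{s.t.}\quad g(\pi,u)\le0\ \text{ for all }u\in\dU^k .
\end{equation}
Every $\pi\in F^*$ is feasible for \eqref{eq:stage1} with an objective value
of at most $R(\pi)$. Hence,
\begin{equation}\label{eq:lower}
  r(\pi^k,u)\le r^k\le r^*\qquad\text{for all }u\in\dU^k .
\end{equation}
The second stage computes a solution $u^k$ of
\begin{equation}\label{eq:stage2}
  \max_{u\in\U}\ \max_{1\le j\le m} g_j(\pi^k,u).
\end{equation}

\begin{definition}[Feasibility criterion]
Iteration $k$ meets the \emph{feasibility criterion} if the value of
\eqref{eq:stage2} is at most zero, that is, if $\pi^k\in F^*$.
\end{definition}

Only then is the third stage entered. It replaces $u^k$ by the $u$-component
of a solution of
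\begin{equation}\label{eq:stage3}
  \max_{u\in\U,\ x\in X}\ f^\pi(\pi^k,u)-f(x)
  \quad\text{s.t.}\quad Ax\le b(u).
\end{equation}
Maximizing over $x$ first shows that this scenario satisfies
\begin{equation}\label{eq:upper}
  r(\pi^k,u^k)=R(\pi^k).
\end{equation}

\begin{definition}[$\varepsilon$-termination criterion]
An iteration $k$ that reaches the third stage meets the
\emph{$\varepsilon$-termination criterion} if $R(\pi^k)-r^k<\varepsilon$.
\end{definition}

Since $R(\pi^k)\ge r^k$, the choice $\varepsilon=0$ switches this criterion
off. Each of the three subproblems optimizes a continuous function over a
compact set. Thus \eqref{eq:stage2} and \eqref{eq:stage3} always have
solutions, and \eqref{eq:stage1} has one whenever it is feasible, in
particular if $F^*\ne\emptyset$. Any global solution may be chosen.

\begin{algorithm}[H]
\caption{The three-stage algorithm of \cite{SKNK}.}\label{alg}
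\begin{algorithmic}[1]
\State Choose a nonempty finite set $\dU^1\subseteq\U$ and a tolerance
       $\varepsilon\ge0$.
\For{$k=1,2,\dots$}
  \State Obtain $\pi^k$ and $r^k$ from \eqref{eq:stage1}.
  \State Obtain $u^k$ from \eqref{eq:stage2}.
  \If{the feasibility criterion is met}
    \State Replace $u^k$ by the scenario obtained from \eqref{eq:stage3}.
    \State If the $\varepsilon$-termination criterion is met,
           \textbf{return} $\pi^k$.
  \EndIf
  \State Set $\dU^{k+1}=\dU^k\cup\{u^k\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The pseudocode in \cite{SKNK} skips the third stage for $k=1$. The proofs
below hold for that variant without change.

\subsection{Convergence of the algorithm}\label{sec:convergence}

The only auxiliary result is that the feasibility criterion fails finitely
often.

\begin{lemma}\label{lem:faces}
In any run of Algorithm~\ref{alg}, there are at most $3^{n_u}$ iterations $k$
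with $\pi^k\notin F^*$.
\end{lemma}

\begin{proof}
For such an iteration, choose $j$ such that $(u^k,j)$ attains the maximum in
\eqref{eq:stage2}, and let $M_k$ be the set of maximizers of the affine
function $g_j(\pi^k,\cdot)$ on $\U$. This function is positive on $M_k$ and
nonpositive on $\dU^k$. So $M_k$ contains $u^k$ but none of
$u^1,\dots,u^{k-1}$, and therefore the sets $M_k$ are pairwise different. Each
$M_k$ is a product whose $i$-th factor is $\{u_i^{\min}\}$, $\{u_i^{\max}\}$
or $[u_i^{\min},u_i^{\max}]$, according to whether the coefficient of $u_i$ is
negative, positive or zero. There are at most $3^{n_u}$ such products.
\end{proof}

Part (i) of the next theorem is \cite[Theorem~3.7]{SKNK} without the convexity
assumption. Part (ii) contains the further claims made in the proof given
there.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:problem}, the following holds.
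\begin{enumerate}
\item[(i)] Every infinite sequence $\{\pi^k\}_{k\in\N}$ generated by
Algorithm~\ref{alg} has an accumulation point in $X^\pi$, and each of its
accumulation points is a global solution of \eqref{eq:P}.
\item[(ii)] If $\varepsilon>0$ and \eqref{eq:P} is feasible, then
Algorithm~\ref{alg} stops after finitely many iterations. It returns a rule
$\pi^k\in F^*$ with $r^k\le r^*\le R(\pi^k)<r^k+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) An accumulation point exists because $X^\pi$ is compact. Let $\hat\pi$ be
any accumulation point, and choose $k_1<k_2<\dots$ with
$\pi^{k_l}\to\hat\pi$. By Lemma~\ref{lem:faces}, after finitely many indices
are discarded, every $\pi^{k_l}$ lies in $F^*$ and every $u^{k_l}$ comes from
the third stage. Since $F^*$ is closed, $\hat\pi\in F^*$.

In a difference of two regrets for the same scenario, $\phi$ cancels:
\begin{equation}\label{eq:cancel}
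  d_l:=r(\pi^{k_l},u^{k_l})-r(\pi^{k_{l+1}},u^{k_l})
      =f^\pi(\pi^{k_l},u^{k_l})-f^\pi(\pi^{k_{l+1}},u^{k_l}).
\end{equation}
Thus $d_l\to0$, because $\pi^{k_l}-\pi^{k_{l+1}}\to0$ and $f^\pi$ is uniformly
continuous on $X^\pi\times\U$. As $u^{k_l}\in\dU^{k_{l+1}}$, relations
\eqref{eq:upper} and \eqref{eq:lower} give
\begin{equation}\label{eq:chain}
  r^*\;\le\;R(\pi^{k_l})\;=\;r(\pi^{k_{l+1}},u^{k_l})+d_l
     \;\le\;r^{k_{l+1}}+d_l\;\le\;r^*+d_l .
\end{equation}
Consequently,
\begin{equation}\label{eq:limits}
  R(\pi^{k_l})\to r^*\qquad\text{and}\qquad r^{k_l}\to r^* .
\end{equation}
For each fixed $u\in\U$, it follows that
$r(\hat\pi,u)=\lim_l r(\pi^{k_l},u)\le\lim_l R(\pi^{k_l})=r^*$. Hence
$R(\hat\pi)\le r^*$, and $\hat\pi$ is a global solution.

(ii) All subproblems are solvable. If the algorithm did not stop, then
\eqref{eq:limits} would give $R(\pi^{k_l})-r^{k_l}<\varepsilon$ for large $l$,
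and it would stop in iteration $k_l$, a contradiction. The properties of the
returned rule follow from \eqref{eq:lower} and the two criteria.
\end{proof}

\begin{remark}
In an infinite run, every subsequence of iterates has a convergent
subsequence, to which \eqref{eq:limits} applies. So the full sequences
$\{r^k\}$ and $\{R(\pi^k)\}$ converge to $r^*$. If \eqref{eq:P} is infeasible,
Lemma~\ref{lem:faces} shows that \eqref{eq:stage1} becomes infeasible in
iteration $3^{n_u}+1$ at the latest.
\end{remark}

\subsection{The role of the interval-shaped uncertainty set}

The shape of $\U$ enters only through the number of possible sets $M_k$. The
maximizers of an affine function on a polytope form a face. Therefore,
Theorem~\ref{thm:main} holds for every nonempty polytope $\U$, with the number
of nonempty faces in place of $3^{n_u}$ in Lemma~\ref{lem:faces}.

The count in \cite[Lemma~3.4]{SKNK} uses the $2^{n_u}$ vertices and presumes
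that the second stage returns one of them. A maximizing vertex always exists,
but there are other maximizers when the most violated constraint does not
depend on all uncertain parameters. Counting faces covers every choice of
maximizer.

\section{Results}\label{sec:results}

Two small examples show what the theorem does and does not depend on.

\subsection{A discontinuous lower level value}

Let $X=\{0\}\cup[1,2]$, $\U=[0,1]$ and $f(x)=x$, with the single constraint
$-x\le-u$. Let $X^\pi$ consist of the affine rules that map $\U$ into $[1,2]$.
Then $\phi(0)=0$ and $\phi(u)=1$ for $u>0$, so $r(\pi,\cdot)$ is discontinuous
for every rule $\pi$. For this nonconvex set $X$, an argument based on the
continuity of $\phi$ is not available, but Theorem~\ref{thm:main} applies.

\subsection{A disc as uncertainty set}\label{sec:disc}

Let $\U$ be the closed unit disc in $\R^2$, let $X=[-3,3]$ and $f(x)=-x$, and
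impose the single constraint $x\le\sqrt2$. The admissible rules are
$x=u_1+tu_2$ with $t\in[0,2]$, and each is identified with its parameter $t$.
Then
\[
  r(t,u)=\sqrt2-u_1-tu_2,\qquad R(t)=\sqrt2+\sqrt{1+t^2},\qquad F^*=[0,1],
\]
so $t=0$ is the only solution of \eqref{eq:P}.

Start with $\dU^1=\{(0,1)\}$. It is shown by induction that
\begin{equation}\label{eq:disc}
  u_2>0\quad\text{and}\quad u_1+u_2<\sqrt2\qquad\text{for all }u\in\dU^k .
\end{equation}
This is clear for $k=1$. If \eqref{eq:disc} holds for $k$, then the objective
of \eqref{eq:stage1} is strictly decreasing in $t$, and $t=1$ satisfies its
finitely many constraints strictly. Hence the iterate satisfies $t_k>1$ and
fails the feasibility criterion. The added scenario is
$u^k=(1,t_k)/\sqrt{1+t_k^2}$. It satisfies both inequalities in
\eqref{eq:disc}, because $(1+t_k)^2<2(1+t_k^2)$.

Thus the third stage is never entered. All accumulation points are at least
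$1$, and none of them is optimal. In particular, the theorem does not extend
to all compact convex uncertainty sets.

\section{Discussion}\label{sec:discussion}

The proof in \cite{SKNK} rests on four lemmas. Three of them have no
counterpart here: the continuity of $\phi$ (Lemma~3.3 there, which relies on
\cite[Theorem~4.3.5]{Bank}), the covering argument (Lemma~3.5) and the
estimate by moduli of continuity (Lemma~3.6). Their work is done by
\eqref{eq:cancel} and \eqref{eq:chain}. The separate limit argument for the
feasibility of accumulation points also disappears, because all late iterates
already lie in the closed set $F^*$. The only external facts used are that
sequences in compact sets have convergent subsequences, and that continuous
functions on compact sets attain their extrema and are uniformly continuous.

One might instead try to quote the general convergence theorem for the method
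of \cite{Blankenship}. That theorem covers arbitrary compact index sets, so
Section~\ref{sec:disc} shows that it cannot apply to Algorithm~\ref{alg}
directly. A step that uses the shape of $\U$, such as Lemma~\ref{lem:faces},
is needed first. After it, the usual form of that theorem still calls for an
epigraph reformulation with jointly continuous constraints, and its own proof
contains a limit argument of the same kind as \eqref{eq:chain}. The direct
proof avoids this detour.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for the three-stage algorithm was derived from two
facts: no face of the uncertainty set is the set $M_k$ of two infeasible
iterates, and the perfect-information cost cancels when two rules are compared
in one scenario. The resulting proof is elementary and covers both the limit
statement and finite termination. It also applies to nonconvex data, to
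polytopes as uncertainty sets and to arbitrary choices among the solutions of
the subproblems.

\end{document}
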